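# Solving Linear MDPs Using $H^{2/3}$ Bits of Communication per Episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that trains a policy from the experience of remote, transient agents must be told something about each trajectory. We determine how much, for linear Markov decision processes of dimension $d$ and horizon $H$. If each agent plays one episode and sends $b\ge2$ bits on average, the minimax regret over $n$ episodes is
$$\tilde\Theta\Big(d\sqrt{H^3n\,\big(1+H^{2/3}/b\big)}\Big),$$
provided $d\ge5H^{1/3}$ and $n$ exceeds a polynomial in $d$ and $H$. Up to logarithmic factors, $H^{2/3}$ bits per episode are therefore necessary and sufficient to match a learner that sees everything. This budget does not grow with the dimension and is a vanishing fraction of a bit per step. Agents that forget after every step need order $H$ bits instead. The exponent $2/3$ comes from the inequality that limits how far a stack of blocks can overhang a table.

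## I. Introduction

Hanna, Yang and Fragouli [1] asked how many bits a transient agent must send for a central learner to keep its unquantized regret. For multi-armed bandits they showed that about three bits per reward suffice. Their quantizer, QuBan, centers each reward at a prediction, rounds the difference without bias, and gives short codewords to small differences. They left open how to convey contexts and how to exploit memory at the agents.

Both questions arise together in reinforcement learning. An agent passes through $H$ states, each with $d$-dimensional features, and the learner sees none of them. The agent does remember its own episode, so it can report only the steps that mattered. We ask: *how many bits of a trajectory are needed to learn as fast as from the whole trajectory?*

We answer this for linear MDPs, where the unconstrained minimax regret is $\tilde\Theta(d\sqrt{H^3n})$. The table summarizes the results, with logarithmic factors omitted.

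| Each agent stays for | Minimax regret with $b$ bits per episode | Bits needed for the unconstrained regret |
|---|---|---|
| one episode (Theorems 1 and 2) | $d\sqrt{H^3n(1+H^{2/3}/b)}$ | $H^{2/3}$ |
| one step (Theorem 3) | $d\sqrt{H^3n(1+H/b)}$ | $H$ |

The first row is the main result. The obstacle is that the value of the current state may fluctuate at all $H$ steps, so discarding most steps seems to discard most of the information. Our scheme, QuSlice, cuts the value function into slices and regresses each slice separately. At each step, the slices share only $d$ dimensions of uncertainty. A fluctuation is worth reporting to the extent that nearby slices hold that uncertainty. We prove that a bounded process with small drift cannot keep fluctuating near the uncertain slices, even when these move arbitrarily from step to step.

**Related Work.** We know of no earlier characterization of the communication needed in this problem.

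*Bandits with few bits.* For contextual linear bandits ($H=1$), the scheme of [2] uses about $5d$ bits per context when the context law is unknown, and none when it is known. Linear bandits have also been studied with $O(d)$ bits per round [3] and with one bit per batch [4]. Under the related constraint of local privacy, [5] obtains regret $\tilde O(\sqrt{d^3n})$. The use of $L_1$ prediction error in place of squared error, which we follow, is central to [6].

*Linear MDPs.* The model is that of [7]. The unconstrained lower bound is from [8], and matching algorithms are given in [9], [10]. Those algorithms read entire trajectories. Federated methods [11], [12] save communication through persistent agents that aggregate many samples, which transient agents cannot do.

*Techniques.* Centering and unbiased rounding are as in [1]. We also use variance reduction by a reference value function [13], exploration through expected feature vectors [14], experimental design by Gaussian width [15], and a potential argument modeled on the information ratio [16]. Lemma 2 adapts the comparison of spread and second moment from the maximum overhang theorem [17]. The lower bound uses the subgaussian score method of [18], [19].

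**Paper Organization.** Section II gives the model, and Section III explains the exponent on an example. Section IV describes QuSlice, and Section V states the results. Proofs are in the appendices.

## II. Model and Notation

**MDP Framework.** Each of $n$ episodes starts at a state $s_1$ drawn independently from a fixed unknown law. At step $h\in[H]$, an action $a_h$ from a finite set produces a reward $r_h\in[0,1]$ and a state $s_{h+1}$, whose joint law depends only on $(h,s_h,a_h)$. Write $\bar r_h(s,a)$ for the mean reward and $P_hf(s,a)$ for the mean of $f(s_{h+1})$.

**Assumption 1.** The agents know features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h\|\le1$. We have $\bar r_h=\langle\phi_h,\theta_h\rangle$ with $\|\theta_h\|\le\sqrt d$. For every bounded measurable $f$, we have $P_hf=\langle\phi_h,\mu_hf\rangle$ for a vector with $\|\mu_hf\|\le\sqrt d\|f\|_\infty$.

Let $V_h^*,Q_h^*$ be the optimal value functions and $\Delta_h=V_h^*-Q_h^*$. The expected regret $R_n$ equals the expected sum of $\Delta_h(s_h,a_h)$ over all steps of all episodes.

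*Notation.* For a policy $\pi$ and functions $f=(f_h)$, put $\pi(f)=\mathbb E^\pi\sum_hf_h(s_h,a_h)$. We write $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive universal constants.

**System Setup.** A new agent plays each episode. As in [1], the downlink is free: the learner sends the agent a policy and an encoder, both possibly randomized. The agent replies with one word of a prefix-free code, which may depend on its whole trajectory. The learner observes nothing else.

**Stochastic Quantization.** $\mathrm{SQ}(x)$ is $x$ rounded at random to an adjacent integer, with mean $x$. Thus $\mathbb E|\mathrm{SQ}(x)|=|x|$ and $\mathbb E\,\mathrm{SQ}(x)^2\le|x|+x^2$.

**Performance Metric.** Let $B_t$ be the number of bits sent in episode $t$ and $\bar B(n)=\frac1n\sum_tB_t$. A protocol has *rate $b$* if $\mathbb E\bar B(n)\le b$ on every instance. Throughout, $b\ge2$.

## III. A Case Where $H^{2/3}$ Bits Are Needed

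This section is informal. Appendix D gives the rigorous version.

In the hard instance of [8], the state jumps at most once per episode. The agent can report the time of the jump with about $\log H$ bits. To force more communication, let the value perform a random walk on $M$ levels spaced $H/M$ apart. The walk needs $M^2$ moves to accumulate the maximal variance $H^2$, and each move carries one bit.

The actions slightly bias these moves. Since transition probabilities are nonnegative, distant levels cannot share the feature coordinates that produce their biases. If all levels can move at the same step, each receives only $d/M$ coordinates, and the problem becomes statistically easier. To avoid this, let only one level move at each step. A sweep through the levels then takes $M$ steps, so $M^2$ moves take $M^3$ steps.

This suggests two conclusions.

- With $M\approx H^{1/3}$, the instance is as hard as any linear MDP, and each episode contains $H^{2/3}$ useful bits.
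- A matching scheme must detect when the dimension is split among levels, and must then report fewer moves.

## IV. QuSlice: A Quantizer for Trajectories

Fix a sufficiently large universal constant $C_0$ and put
$$L=\lceil C_0\ln(2ndH)\rceil,\qquad D=dHL,\qquad \Xi=H^2(1+H^{2/3}/b).$$
The scheme runs in phases with accuracies $\varepsilon=2H,H,H/2,\dots$. In each phase,
$$K=1+D^8\varepsilon,\qquad m=\Big\lceil \frac{dL^5K^2\Xi}{H\varepsilon^2}+D^{16}\Big\rceil .$$
All policies in the scheme and its analysis are deterministic and Markov.

### A. Slices and experiments

A phase starts with vectors $w_h$, initially zero. They define a *greedy* policy, which maximizes $\langle\phi_h,w_h\rangle$, and estimated gaps
$$g_h(s,a)=\max_{a'}\langle\phi_h(s,a'),w_h\rangle-\langle\phi_h(s,a),w_h\rangle .$$
Let $V_h(s)$ be $\max_a\langle\phi_h(s,a),w_h\rangle$ clipped to $[0,H]$, with $V_{H+1}=0$. The *level* of $x\in[0,H]$ is $\min\{H,\lfloor x\rfloor+1\}$. Let $\iota_h$ be the level of $V_h(s_h)$.

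The *slices* are indexed by $\mathcal J=[H]\cup\{2H\}$. For $j\le H$, let $f_{hj}$ be $V_{h+1}(s_{h+1})-(j-1)$ clipped to $[0,1]$. Let $f_{h,2H}=r_h$; this index places the reward far from every level. Then
$$\sum_jf_{hj}=r_h+V_{h+1}(s_{h+1}),\qquad \mathbb E[f_{hj}\mid s_h,a_h]=\langle\phi_h,\nu_{hj}\rangle,\qquad\|\nu_{hj}\|\le\sqrt d .$$
The learner holds centers $\bar\nu_{hj}$, initially zero. The *residual* is $x_{hj}=f_{hj}-\langle\phi_h,\bar\nu_{hj}\rangle$.

An *experiment* is a pair $e=(\pi,p)$ with $0<p\le1$ and $p\,\pi(g)\le\varepsilon$. In each of its episodes, the learner requests $\pi$ with probability $p$. Otherwise it requests the greedy policy and records zero. Write $\mathbb E_e=p\,\mathbb E^\pi$. An experiment may carry signs $\chi_h(s,a)\in\{\pm1\}$, which define
$$y_{hi}=\mathbb E_e\big[\chi_h\mathbf 1\{\iota_h=i\}\phi_h\big],\qquad \kappa_{hij}=\mathbb E_e\big[\mathbf 1\{\iota_h=i\}(|x_{hj}|+x_{hj}^2)\big].$$
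We usually omit the index $e$. The learner regresses on estimates $\hat y_{hi}$ of these averages, so it never needs an individual feature vector.

### B. Choice of the sampling probabilities

The learner keeps an information matrix $\Lambda_{hj}$ for each slice. Put $\Psi_{hj}=\Lambda_{hj}^{-1}$ and $\Psi_h=\sum_j\Psi_{hj}$. The probability vector
$$\omega_h(j)=\frac{\operatorname{tr}(\Psi_h^{-1}\Psi_{hj})}{2d}+\frac1{2(H+1)}$$
records how the slices share the uncertainty at step $h$. Let $\ell_{ij}\in\{1,2,4,\dots\}$ be the smallest power of two exceeding $|i-j|$. Define
$$\omega_{hij}=\sum_{j':\,|j'-i|<\ell_{ij}}\omega_h(j'),\qquad \alpha_{hij}=\frac1L\min\Big\{\frac1{\ell_{ij}},\ \frac{b\sqrt{\omega_{hij}}}{KH^{4/3}}\Big\}.\tag{1}$$
We have $\ell_{ij}\le4H$, and at most $\ell$ slices have $\ell_{ij}=\ell$. Hence $\sum_j\alpha_{hij}\le1$.

### C. QuSlice components

The learner uses five subroutines, defined in Appendix B, that need one bit per episode and contribute only lower-order regret. Measure estimates a mean. Dilute turns a policy into an experiment. Regress estimates $\mu_hf$. Search either accepts a function as small on all near-greedy policies or returns a policy on which it is large. Cover builds the experiments on which Regress and Search rely.

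**Algorithm 1 (Learner, one phase).**

1. *Cover.* Run Cover and set $\Lambda_{hj}=D^{-4}I$.
2. *Design.* To *add* an experiment, fix its $\alpha_{hij}$ by (1) using the current matrices. Let $\hat\kappa_{hij}$ be twice the measured value of $\kappa_{hij}$, plus $2K/H^2$. Set
$$\sigma_{hij}^2=\hat\kappa_{hij}/\alpha_{hij},\qquad \Lambda_{hj}\leftarrow\Lambda_{hj}+m\sum_i\hat y_{hi}\hat y_{hi}^\top/\sigma_{hij}^2 .$$
First add every cover experiment. Then repeatedly draw independent *probes* $v_h\sim\mathcal N(0,\Psi_h)$ and call $\mathrm{Search}(|\langle\phi,v\rangle|,D^3)$. If it returns a policy, dilute it, give it the signs of $\langle\phi_h,v_h\rangle$, estimate its $y_{hi}$, and add it. Stop after $L$ consecutive acceptances.
3. *Estimation.* Run each added experiment for $mL^2$ episodes with Algorithm 2. Let $z_{hij}$ be the average of the decoded values $W_{hij}$. Compute
$$\hat\nu_{hj}=\Psi_{hj}\sum_{e,i}\frac m{\sigma_{hij}^2}\,\hat y_{hi}\big(z_{hij}+\langle\hat y_{hi},\bar\nu_{hj}\rangle\big).$$
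4. *Update.* Put $U_{H+1}=0$. For $h=H,\dots,1$, set
$$w_h'=\sum_j\hat\nu_{hj}+\mathrm{Regress}_h(U_{h+1}-V_{h+1}),$$
and let $U_h$ be $\max_a\langle\phi_h,w'_h\rangle$ clipped to absolute value $(H+1-h)D^4$. The next phase uses $w'$ and the centers $\hat\nu$.

**Algorithm 2 (Agent, during estimation).** At each step $h$, play $\pi$ and put $i=\iota_h$. Choose at most one slice, taking $j$ with probability $\alpha_{hij}$. Compute $Y=\mathrm{SQ}(\chi_hx_{hj})$ and store $|Y|$ copies of the record $(h,i,j,\operatorname{sign}Y)$. At the end of the episode, send each record preceded by a one, and then a zero.

The learner decodes $W_{hij}=Y/\alpha_{hij}$ for reported triples and $W_{hij}=0$ for all others.

## V. Main Results

Two lemmas drive the analysis. The first shows that the importance of slice $j$ at level $i$ is governed by the local share $\omega_{hij}$ of the dimension.

**Lemma 1.** *Let $v_h\sim\mathcal N(0,\Psi_h)$. With probability at least $1-HLe^{-L}$, we have $\|\Psi_h^{-1/2}v_h\|\le3\sqrt{dL}$ and, for all $i\in[H]$ and $y\in\mathbb R^d$,*
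$$\langle y,v_h\rangle\le C\sqrt{dL^3}\sum_j\sqrt{\omega_{hij}}\;\|\Psi_h^{-1/2}\Psi_{hj}y\| .$$

The second limits how often the value can cross the important slices.

**Lemma 2.** *Let $X_1,\dots,X_{H+1}\in[0,H]$ be adapted to a filtration $(\mathcal F_h)$. Put $\delta_h=X_{h+1}-X_h$, and suppose $\sum_h\mathbb E\big|\mathbb E[\delta_h\mid\mathcal F_h]\big|\le KH$ with $K\ge1$. For $i,j\in[H]$, let*
$$p_{hij}=\mathbb P\big(X_h\text{ has level }i,\ |\delta_h|\ge|i-j|-1\big).$$
*For any probability vectors $\omega_1,\dots,\omega_H$ on $\mathcal J$, with $\omega_{hij}$ as in (1),*
$$\sum_{h,i,j}p_{hij}\,\ell_{ij}\le CKH^2,\qquad\sum_{h,i,j}p_{hij}\sqrt{\omega_{hij}}\le CKH^{4/3}.$$

Both are proved in Appendix A. Appendices B and C deduce the upper bound.

**Theorem 1.** *Under Assumption 1, for all $d,H,n$ and $b\ge2$, QuSlice has rate $b$ and*
$$R_n\le CL^4\,d\sqrt{H^3n\,(1+H^{2/3}/b)}+(dHL)^{90}.$$

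**Remark 1.** The additive term is polylogarithmic in $n$, but its exponent is large and has not been optimized. The theorem identifies the leading term at long horizons and is not a claim of practicality.

### A. Lower Bound

**Theorem 2.** *Let $H\ge54$, $d\ge5H^{1/3}$ and $n\ge Cd^2H^3$. Every protocol of rate $b$ has, on some instance satisfying Assumption 1,*
$$R_n\ge c\,d\sqrt{H^3n\,(1+H^{2/3}/b)}.$$
*This holds even if the features, rewards and initial law are known to the learner.*

The proof is in Appendix D.

**Corollary 1.** *For $H\ge54$, $d\ge5H^{1/3}$ and $n\ge(dH)^C$, the minimax regret at rate $b$ is $d\sqrt{H^3n(1+H^{2/3}/b)}$ up to a factor $O(\log^4n)$. Rate $H^{2/3}$ attains the unconstrained regret up to this factor. Conversely, regret at most $A\,d\sqrt{H^3n}$ requires $b\ge cH^{2/3}/A^2$.*

In particular, a constant number of bits per episode gives minimax regret $\tilde\Theta(dH^{11/6}\sqrt n)$.

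### B. Application to Memoryless Agents

Suppose now that, as in [1], a new agent plays each *step*. It sees $(s_h,a_h,r_h,s_{h+1})$ and replies immediately in its own prefix-free code. The learner chooses each code from the earlier replies. It may choose the code consisting of the empty word, which costs nothing.

**Theorem 3.** *In this model, for $d\ge4$, $H\ge2$ and $n\ge(dH)^C$, the minimax regret at rate $b$ is $d\sqrt{H^3n(1+H/b)}$ up to a factor $O(\log^4n)$.*

The proof is in Appendix E. Memory within an episode thus saves a factor $H^{1/3}$ in communication. QuSlice uses that memory only to buffer records, so that uneventful steps cost nothing. Theorem 2 shows that no other use of it saves more in the worst case.

## VI. Conclusion and Future Work

We determined the trade-off between regret and average uplink rate for linear MDPs at long horizons, up to logarithmic factors. Three questions remain open. (1) What is the threshold when $d$ is much smaller than $H^{1/3}$? Theorem 1 still applies there, but Theorem 2 does not. (2) Can the additive term be made small? (3) How many bits are needed when the initial states are adversarial?

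## Appendix A. Proofs of Lemmas 1 and 2

Throughout the appendices, the constants $c,C$ do not depend on $C_0$. We take $C_0$ large enough that inequalities such as $C\le\sqrt L$, $CdH\le D$ and $\ln(nD^{100})\le L/8$ hold, and use them without comment.

*Proof of Lemma 1.* Put $T_j=\Psi_h^{-1/2}\Psi_{hj}\Psi_h^{-1/2}$, so that $\sum_jT_j=I$. The vector $G=\Psi_h^{-1/2}v_h$ is standard Gaussian. Fix $i$ and let $k_*=\lceil\log_2(2H)\rceil$. For $-1\le k\le k_*$, define
$$S_k=\sum_{j:\,\ell_{ij}\le2^k}T_j,\qquad Z_k=S_kS_{k+1}\cdots S_{k_*}.$$
Then $Z_{-1}=0$, $Z_{k_*}=I$ and $Z_k-Z_{k-1}=(I-S_{k-1})Z_k$. Telescoping gives
$$I=\sum_{k=0}^{k_*}(I-S_{k-1})Z_k=\sum_jT_j\sum_{k\ge0:\,2^k\le\ell_{ij}}Z_k .$$
Therefore
$$\langle y,v_h\rangle=\sum_j\Big\langle\Psi_h^{-1/2}\Psi_{hj}y,\ \sum_{k\ge0:\,2^k\le\ell_{ij}}Z_kG\Big\rangle .$$
Since $0\preceq S_k\preceq I$, we have $\|Z_k\|_F^2\le\operatorname{tr}S_k\le2d\,\omega_{hij}$ whenever $2^k\le\ell_{ij}$. By Gaussian concentration, $\|Z_kG\|\le3\sqrt L\|Z_k\|_F$ except with probability $e^{-L}$. A union bound over $(i,k)$, with $k_*+1\le L$, proves both claims. ∎

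*Proof of Lemma 2.* Let $m_h=\mathbb E[\delta_h\mid\mathcal F_h]$. Summing $X_{h+1}^2-X_h^2=\delta_h^2+2X_h\delta_h$ gives
$$\sum_h\mathbb E\delta_h^2\le3KH^2.\tag{2}$$
The sum of $\ell_{ij}$ over all $j$ with $|i-j|\le|\delta_h|+1$ is at most $C(1+\delta_h^2)$. This proves the first claim.

Fix an integer $\tau\ge1$ and group the levels into cells of $\tau$ consecutive levels. Let $q_{hI}$ be the probability that the level of $X_h$ lies in cell $I$ and $|\delta_h|\ge2\tau$. We claim that
$$\sum_{h,I}q_{hI}^2\le14KH/\tau.\tag{3}$$

Take an independent copy $X'$ and put $Y_h=X_h-X_h'$. Let $\varsigma_h$ be the sign of $Y_h$, with $\varsigma_h=1$ at zero. Then
$$|Y_{h+1}|-|Y_h|=G_h+\varsigma_h(\delta_h-\delta_h'),\qquad G_h=2(-\varsigma_hY_{h+1})_+\ge0 .$$
Hence $\sum_h\mathbb EG_h\le H+2KH$.

Condition on both histories up to $h$. Let $t_h=\mathbb P(\delta_h\ge2\tau\mid\mathcal F_h)$, and define $t_h'$ likewise. If the two levels share a cell and $\varsigma_h=-1$, then $G_h\ge2(\delta_h-\tau-\delta_h')_+$. Jensen's inequality in $\delta_h'$ shows that the conditional mean of $G_h$ is at least $2\tau t_h-2|m_h'|$. If $\varsigma_h=1$, the same holds with the copies exchanged. In every case, the conditional mean is at least
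$$2\tau\,t_ht_h'\,\mathbf 1\{\text{same cell}\}-2|m_h|-2|m_h'| .$$
Taking expectations and summing gives $2\tau\sum_{h,I}(q^+_{hI})^2\le7KH$, where $q^+$ counts only upward moves. Reflection gives the same bound for downward moves, and (3) follows.

Now consider the terms of the second sum with $\ell_{ij}=\ell\ge8$, and take $\tau=\ell/8$. They require $|\delta_h|\ge2\tau$, so they total at most
$$\ell\sum_{h,I}q_{hI}\sqrt{\omega_h(I^+)},$$
where $I^+$ is the set of slices at distance less than $\ell$ from $I$. Each slice lies in at most 17 such sets. By Cauchy–Schwarz and (3), the total is at most $CKH\sqrt\ell$. By Markov's inequality and (2), it is also at most $CKH^2/\ell$.

Use the first bound for $\ell\le H^{2/3}$ and the second otherwise. Both geometric series sum to at most $CKH^{4/3}$. The terms with $\ell\le4$ contribute at most $7H$. ∎

## Appendix B. The One-Bit Subroutines

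Write $[\pi]=\varepsilon+\pi(\Delta)$. We show by induction that at the start of each phase, for all $\pi,h,j$,
$$\begin{gathered}|\pi(g)-\pi(\Delta)|\le\tfrac12[\pi],\qquad\mathbb E^\pi|V_h-V_h^*|(s_h)\le\tfrac12[\pi],\\ \mathbb E^\pi|\langle\phi_h,\bar\nu_{hj}-\nu_{hj}\rangle|\le2[\pi],\qquad\|\bar\nu_{hj}\|\le D^4,\qquad|\langle\phi_h,w_h\rangle|\le2D^6 .\end{gathered}\tag{4}$$
This holds for $\varepsilon=2H$. Under (4),
$$\tfrac12[\pi]\le\varepsilon+\pi(g)\le\tfrac32[\pi].$$
Consequently, every experiment satisfies $p[\pi]\le4\varepsilon$ and has expected regret at most $4\varepsilon$ per episode. We measure errors in the seminorm
$$N(f)=\sup_\pi\frac{\pi(|f|)}{\varepsilon+\pi(g)} .$$
For vectors $v=(v_h)$, write $N(v)=N(\langle\phi,v\rangle)$.

A *failure* is a violation of any high-probability statement used below. We argue up to the first failure and account for failures at the end of Appendix C. Put $\eta=D^{-34}$ and $\lambda=\varepsilon D^{-13}$.

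**Lemma 3 (Measure).** *For a function $F$ of the trajectory with $|F|\le D^9$, at most $D^{79}/\varepsilon$ one-bit episodes of $e$ estimate $\mathbb E_eF$ within $\eta(\varepsilon+\mathbb E_e|F|)$, except with probability $4e^{-L}$.*

*Proof.* In each of $\lceil16LD^9/(\eta^2\varepsilon)\rceil$ episodes, the agent sends a Bernoulli bit with mean $F_+/D^9$. By Bernstein's inequality, the rescaled average has error at most
$$\eta\sqrt{\varepsilon\,\mathbb E_eF_+/8}+\eta^2\varepsilon/16\le\tfrac12\eta(\varepsilon+\mathbb E_eF_+).$$
Repeat for $F_-$ and subtract. ∎

Every phase calls Measure and so lasts at least $2/\varepsilon$ episodes. Hence only phases with $\varepsilon\ge1/n$ are started, and there are at most $L$ of them.

**The cover.** This is a list, empty at the start of each phase, of at most $D$ experiments with signs. It defines
$$\Gamma_h=\lambda^2I+\sum_{e\in\text{cover}}\sum_i\hat y_{hi}\hat y_{hi}^\top,\qquad u_h=\lambda\|\phi_h\|_{\Gamma_h^{-1}}\in[0,1].$$

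**Dilute.** Given $\pi$, put $f=g+D^8u$, whose sum over an episode is at most $D^9$. Start with the largest power of two $p\le\varepsilon/D^9$. Measure $p\,\pi(f)$, and double $p$ until the result is at least $\varepsilon/4$ or $p=1$.

A result below $\varepsilon/4$ implies $p\,\pi(f)\le\varepsilon/2$, so every pair tried is an experiment. A result of at least $\varepsilon/4$ implies $p\,\pi(f)\ge\varepsilon/8$. Thus the output satisfies
$$p\,\pi(f)\le\varepsilon,\qquad p\ge\frac{\varepsilon}{8(\varepsilon+\pi(f))}.\tag{5}$$

Once signs are chosen, we obtain $\hat y_{hi}$ by measuring each coordinate of $\lambda\Gamma_h^{-1/2}y_{hi}$. The measured function is bounded by $u_h$, and $\mathbb E_eu_h\le\varepsilon$. Hence
$$\|\hat y_{hi}-y_{hi}\|_{\Gamma_h^{-1}}\le2\sqrt d\,\eta\varepsilon/\lambda\le D^{-20}.\tag{6}$$
This remains true as $\Gamma_h$ grows. By induction it also gives $\|\hat y_{hi}\|\le2$ and $\Gamma_h\preceq5D^2I$.

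**Lemma 4 (Regress).** *(a) If $\mathbb E_e|\langle\phi_h,x\rangle|\le8\varepsilon$ for every cover experiment, then $\|x\|_{\Gamma_h}\le2\lambda\|x\|+16D\varepsilon$.*

*(b) Suppose $\|f\|_\infty\le B$ with $1\le B\le D^9$, and $\mathbb E_e|f(s_{h+1})|\le8\varepsilon$ for every cover experiment. Then $D^2$ measurements give a vector $\hat x=\mathrm{Regress}_h(f)$ with $|\langle\phi_h,\hat x\rangle-P_hf|\le DBu_h$ everywhere.*

*Proof.* There are at most $D^2$ cover vectors at step $h$, and each satisfies $|\langle y_{hi},x\rangle|\le8\varepsilon$. By (6),
$$\|x\|_{\Gamma_h}\le\lambda\|x\|+D\big(8\varepsilon+D^{-20}\|x\|_{\Gamma_h}\big),$$
which gives (a).

For (b), take $x=\mu_hf$. Measure each $\mathbb E_e[\chi_h\mathbf 1\{\iota_h=i\}f(s_{h+1})]=\langle y_{hi},x\rangle$, obtaining $z_{ei}$ with error at most $9\eta\varepsilon$. Put $\hat x=\Gamma_h^{-1}\sum_{e,i}\hat y_{hi}z_{ei}$. The map $(t_{ei})\mapsto\Gamma_h^{-1/2}\sum\hat y_{hi}t_{ei}$ is a contraction, so by (a),
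$$\|\hat x-x\|_{\Gamma_h}\le\lambda\|x\|+D\big(9\eta\varepsilon+D^{-20}\|x\|_{\Gamma_h}\big)\le\lambda DB .$$
Cauchy–Schwarz finishes the proof. ∎

**Lemma 5 (Search).** *Let $0\le\rho_h\le Z$ with $1\le Z\le D^8$. Using at most $D^3$ measurements, $\mathrm{Search}(\rho,Z)$ either accepts, in which case $N(\rho)\le4$, or returns a policy with*
$$\pi(\rho+2D^2Zu)\ge\varepsilon+\pi(g).$$

*Proof.* Put $\tilde V_{H+1}=0$. For $h=H,\dots,1$, define
$$\tilde Q_h=\rho_h-g_h+\langle\phi_h,\mathrm{Regress}_h(\tilde V_{h+1})\rangle+D^2Zu_h .$$
Let $\tilde\pi_h$ maximize $\tilde Q_h$, and let $\tilde V_h$ be the maximum clipped to $[0,DZ]$. Measure $\mathbb E_e\tilde V_h(s_h)$ for each cover experiment and for $e=(\text{greedy},1)$. If a result exceeds $3\varepsilon$, return the policy that follows that experiment's policy before step $h$ and $\tilde\pi$ from step $h$ on. If this never happens, accept.

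A passed test gives $\mathbb E_e\tilde V_h\le4\varepsilon$, so Lemma 4(b) applies to the next regression. Thus
$$0\le\tilde Q_h-(\rho_h-g_h+P_h\tilde V_{h+1})\le2D^2Zu_h .$$
The optimal value for the reward $\rho-g$ lies in $[0,HZ]$, because the greedy policy has $g=0$. By backward induction, $\tilde V_h$ dominates this value and clipping at zero is inactive. Also, $\tilde V_h$ is at most the value of $\tilde\pi$ for the reward $\rho-g+2D^2Zu$.

Acceptance therefore gives $\pi(\rho-g)\le\mathbb E\tilde V_1\le4\varepsilon$ for every $\pi$. If instead $e=(\pi_e,p)$ fails a test, then $\mathbb E_e\tilde V_h\ge2\varepsilon$. The returned policy satisfies
$$p\,\pi(\rho-g+2D^2Zu)\ge2\varepsilon-p\,\pi_e(g)\ge\varepsilon,$$
and $p\le1$. ∎

**Lemma 6 (Cover).** *At most $D$ experiments suffice to build a cover with $N(u)\le4D^{-8}$.*

*Proof.* Call $\mathrm{Search}(D^8u,D^8)$ and stop if it accepts. Otherwise the returned policy has $\pi(D^8u)\ge(\varepsilon+\pi(g))/(3D^2)$. After dilution, (5) gives $p\,\pi(u)\ge\varepsilon D^{-11}$.

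Hence, for some $h$, some coordinate of $\lambda\Gamma_h^{-1/2}\phi_h$ has $\mathbb E_e$-mean absolute value at least $\varepsilon D^{-12}$. Measure all $dH$ such means and select the largest, whose true value is at least half this bound. Let $\chi_h$ be the sign of the selected coordinate, with arbitrary signs at other steps. Estimate the vectors $y$, append the experiment to the cover, and repeat.

The selected step has $\|\sum_iy_{hi}\|_{\Gamma_h^{-1}}\ge D/2$. By (6), some $i$ has $\|\hat y_{hi}\|_{\Gamma_h^{-1}}\ge1$, so $\det\Gamma_h$ at least doubles. During the first $D$ rounds, all eigenvalues lie in $[\lambda^2,\lambda^2e^{L/4}]$. This permits at most $dHL/2$ doublings. ∎

The cover is fixed for the rest of the phase.

## Appendix C. Proof of Theorem 1

**Step 1: Variances and message lengths.** Fix an added experiment. Put $o_{hj}=\langle\phi_h,\nu_{hj}-\bar\nu_{hj}\rangle$. By (4), $|o_{hj}|\le2D^4$ and $\mathbb E_e|o_{hj}|\le8\varepsilon$. Moreover,
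$$|x_{hj}|+x_{hj}^2\le3\,|f_{hj}-\langle\phi_h,\nu_{hj}\rangle|+5D^4|o_{hj}| .$$

Let $X_h=V_h(s_h)$, with $X\equiv0$ on the episodes that the learner ignores. We have $P_hV_{h+1}^*-V_h^*=-\bar r_h-\Delta_h$ and $\pi(\bar r+\Delta)\le H$. By (4), the total expected absolute drift of $X$ is at most $H+4H\varepsilon\le KH$. So Lemma 2 applies.

On the event $\iota_h=i$, a slice $j\le H$ equals the constant $\mathbf 1\{j<i\}$ unless $|\delta_h|\ge|i-j|-1$. Mean absolute deviation from the mean is at most twice that from any constant. Together with Lemma 3, this gives
$$\kappa_{hij}+K/H^2\le\hat\kappa_{hij}\le18p_{hij}+6K/H^2\qquad(j\le H).$$
The same bounds hold for the reward slice with $p_{hij}$ replaced by $\mathbb E_e\mathbf 1\{\iota_h=i\}$. There are at most $2H^3$ triples $(h,i,j)$. Lemma 2 therefore yields
$$\sum\hat\kappa_{hij}\ell_{ij}\le CKH^2,\qquad\sum\hat\kappa_{hij}\sqrt{\omega_{hij}}\le CKH^{4/3}.$$
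Substituting (1), we obtain
$$\sum\omega_{hij}\sigma_{hij}^2\le CLK^2\Xi,\qquad\sum\alpha_{hij}\hat\kappa_{hij}\le Cb/L.\tag{7}$$
The second sum bounds the expected number of records. Each record costs at most $C\ln(2H)$ bits, so the expected message length is at most $1+b/4$.

We also need some crude bounds. Since $\omega_{hij}\ge1/(4H)$, we have $1/\alpha_{hij}\le4LH^2K$. Hence
$$\alpha_{hij}\hat\kappa_{hij}\ge\frac1{4LH^4},\qquad\frac K{H^2}\le\sigma_{hij}^2\le D^2K^2,\qquad K^2\le m\varepsilon^2\le D^{24}.\tag{8}$$

**Step 2: The design has at most $4DH$ experiments.** Once the cover experiments have been added, (8) gives $\Lambda_{hj}\succeq\Gamma_h/(D\varepsilon)^2$. Also $\Lambda_{hj}\succeq D^{-4}I$. By Lemma 1, each probe satisfies $\|v_h\|_{\Gamma_h}\le D^2\varepsilon$ and $\|v_h\|\le D^3$. In particular, the call to Search is valid.

Suppose it returns $\pi$. Lemmas 5 and 6 give $\pi(|\langle\phi,v\rangle|)\ge(\varepsilon+\pi(g))/2$. Lemma 6 and (5) give $p\ge\varepsilon/(40(\varepsilon+\pi(g)))$. Thus $\sum_{h,i}\langle y_{hi},v_h\rangle\ge\varepsilon/80$, and by (6),
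$$\sum_{h,i}\langle\hat y_{hi},v_h\rangle\ge\varepsilon/100 .$$
Put $t_{hij}=\|\Psi_h^{-1/2}\Psi_{hj}\hat y_{hi}\|$. Lemma 1 holds for all $y$ simultaneously, so it applies although $\hat y$ depends on $v$. With Cauchy–Schwarz and (7), it gives
$$\frac m2\sum_{h,i,j}\frac{t_{hij}^2}{\sigma_{hij}^2}\ge\frac{c\,m\varepsilon^2}{dL^4K^2\Xi}\ge\frac1H.\tag{9}$$

Let $A_{hj}$ be the increment of $\Lambda_{hj}$. If $A_{hj}\not\preceq\Lambda_{hj}$ for some $(h,j)$, then $\det\Lambda_{hj}$ at least doubles. Otherwise, for all $(h,j)$,
$$(\Lambda_{hj}+A_{hj})^{-1}\preceq\Psi_{hj}-\tfrac12\Psi_{hj}A_{hj}\Psi_{hj}.$$
By concavity of $\ln\det$, the potential $\sum_h\ln\det\Psi_h$ then falls by at least
$$\tfrac12\sum_{h,j}\operatorname{tr}(\Psi_h^{-1}\Psi_{hj}A_{hj}\Psi_{hj}),$$
which is the left side of (9). The potential never increases.

During the first $4DH$ additions, the eigenvalues of each $\Lambda_{hj}$ lie in $[D^{-4},D^{-4}e^{L/4}]$. The first case therefore occurs at most $DH$ times. The potential falls by at most $D$ in total, so the second case also occurs at most $DH$ times. Including the cover, fewer than $4DH$ experiments are added.

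**Step 3: The estimation error.** If $\mathbb P(N(v)\le4)<1/3$, then $L$ consecutive correct acceptances have probability at most $3^{-L}$. We count this as a failure. So $\mathbb P(N(v)\le4)\ge1/3$ for the final design.

On arrays $x=(x_{hj})$ of vectors in $\mathbb R^d$, define the seminorms
$$\Phi(x)=N\Big(\big(\textstyle\sum_j\Psi_{hj}^{1/2}x_{hj}\big)_h\Big),\qquad\Phi_j(x)=N\big((\Psi_{hj}^{1/2}x_{hj})_h\big).$$
For a standard Gaussian array $G$, $\Phi(G)$ has the law of $N(v)$. A seminorm with Lipschitz constant $s$ dominates $s|\langle a,\cdot\rangle|$ for some unit vector $a$, so $\Phi$ has $s\le C$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi(G)\le s^2$, and hence $\mathbb E\Phi(G)\le C$. By Jensen's inequality $\mathbb E\Phi_j(G)\le\mathbb E\Phi(G)$, so each $\Phi_j$ also has Gaussian mean and Lipschitz constant at most $C$.

The decoded values satisfy $\mathbb EW_{hij}=\langle y_{hi},\nu_{hj}-\bar\nu_{hj}\rangle$ and $\mathbb EW_{hij}^2\le\sigma_{hij}^2$. We claim that for all coefficients $a_{hij}$,
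$$\operatorname{Var}\Big(\sum a_{hij}W_{hij}\Big)\le4\sum a_{hij}^2\sigma_{hij}^2.\tag{10}$$
Subtract from the terms of step $h$ their conditional mean given the episode up to the action at that step. The results are martingale differences. At most one $W_{hij}$ is nonzero per step, so their total variance is at most $\sum a^2\sigma^2$.

The conditional means add up to $\sum_{h,j}\chi_ha_{h\iota_hj}o_{hj}$, or to zero on ignored episodes. By Cauchy–Schwarz, their second moment is at most $2H^2\cdot16D^4\varepsilon\sum a^2$. By (8), this is at most $\sum a^2\sigma^2$, which proves (10).

Define arrays indexed by $(e,h,i,j)$:
$$\zeta=\frac{\sqrt m}{\sigma}(z-\mathbb Ez),\qquad\zeta'=\frac{\sqrt m}{\sigma}\langle y_{hi}-\hat y_{hi},\nu_{hj}-\bar\nu_{hj}\rangle .$$
Let $(T\zeta)_{hj}=\Psi_{hj}^{1/2}\sum_{e,i}(\sqrt m/\sigma)\,\hat y_{hi}\zeta_{ehij}$. The definition of $\Lambda_{hj}$ gives $TT^\top\preceq I$, and
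$$\Lambda_{hj}^{1/2}(\hat\nu_{hj}-\nu_{hj})=(T\zeta)_{hj}+(T\zeta')_{hj}-D^{-4}\Psi_{hj}^{1/2}\nu_{hj}.\tag{11}$$
The last array has Euclidean norm at most $1/D$. Lemma 4(a) gives $\|\nu_{hj}-\bar\nu_{hj}\|_{\Gamma_h}\le17D\varepsilon$. By (6) and (8), each of the at most $D^5$ entries of $\zeta'$ is at most $17HD^{-7}$ in absolute value. Thus $\|T\zeta'\|\le1/D$.

The vector $x=L\,T\zeta$ is a sum of independent centered vectors, one per episode. Its covariance is at most $4I$ by (10). Since $|Y|\le3D^4$ and $m\ge D^{16}$, (8) shows that each summand has norm at most $1/D$. Bernstein's inequality gives
$$\mathbb P(|\langle a,x\rangle|\ge t)\le2e^{-t^2/10}\qquad(\|a\|=1,\ 0\le t\le D).\tag{12}$$
A union bound over the at most $2dH^2$ coordinates gives $\|x\|\le D$, except with probability $D^2e^{-L}$. The truncated vector $x\mathbf 1\{\|x\|\le D\}$ satisfies (12) for every $t$.

We apply Talagrand's comparison theorem [20, Theorems 8.5.5 and 8.6.1] in the following form. If a random vector $x$ satisfies (12) for every $t$, and $\Phi$ is a seminorm with Lipschitz constant $s$, then $\Phi(x)\le C(\mathbb E\Phi(G)+s\sqrt L)$ except with probability $2e^{-L}$.

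Put $\xi_h=\sum_j(\hat\nu_{hj}-\nu_{hj})$. Applying the theorem to $\Phi$ and to each $\Phi_j$, and using (11), we get
$$\max\Big\{N(\xi),\ \max_jN(\hat\nu_{\cdot j}-\nu_{\cdot j})\Big\}\le\frac C{\sqrt L}+\frac CD\le0.01,\qquad\|\hat\nu_{hj}-\nu_{hj}\|\le D^3.\tag{13}$$

**Step 4: The update restores (4).** Let $\pi'$ be greedy for $w'$. We use backward induction on $h$. Suppose Lemma 4(b), with $B=D^5$, applies at step $h$ and all later steps. This is true for $h=H$. At those steps,
$$\langle\phi_h,w_h'\rangle=\bar r_h+P_hU_{h+1}+\langle\phi_h,\xi_h\rangle+\mathrm{err}_h,\qquad|\mathrm{err}_h|\le D^6u_h.\tag{14}$$
The first three terms total at most $(H+1-h)D^4$ in absolute value. So clipping changes the maximum by at most $D^6u_h(s,\pi'_h(s))$, and $|\langle\phi_h,w'_h\rangle|\le2D^6$.

Put $\psi_h=|\langle\phi_h,\xi_h\rangle|+2D^6u_h$. By (13) and Lemma 6, $\pi(\psi)\le0.03[\pi]$ for every $\pi$. Let $F_h^*(s)$ and $F_h'(s)$ be the expected sums of $\psi$ from step $h$ on, under an optimal policy and under $\pi'$ respectively. Iterating (14) gives
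$$V_h^*-F_h^*\le U_h\le V_h^{\pi'}+F_h'.\tag{15}$$

Fix $\pi$ and let $t=\mathbb E^\pi(V_h^*-V_h^{\pi'})(s_h)$. Switching from $\pi$ to an optimal policy at step $h$ does not increase $[\pi]$. Switching to $\pi'$ increases it by at most $t$. Thus
$$\mathbb E^\pi F_h^*\le0.03[\pi],\qquad\mathbb E^\pi F_h'\le0.03([\pi]+t).$$
By (15), $t\le0.03(2[\pi]+t)$, so $t\le[\pi]$. Using (15) again,
$$\mathbb E^\pi|U_h-V_h^*|(s_h)\le0.09[\pi].\tag{16}$$
With (4), every experiment now satisfies $\mathbb E_e|U_h-V_h|\le4\varepsilon$. Hence Lemma 4(b) applies at step $h-1$, completing the induction.

Let $g',V',\nu'$ be the quantities of the next phase. Sum (14) along a trajectory of $\pi$. The clipping error at step $h$ is bounded using the policy that switches to $\pi'$ at $h$, and has mean at most $12D^{-2}[\pi]$. This gives
$$|\pi(g')-\pi(\Delta)|\le\mathbb E|U_1-V_1^*|+\pi(\psi)+12HD^{-2}[\pi]\le0.13[\pi].$$
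The function $V_h'$ is $U_h$ clipped to $[0,H]$, so it also satisfies (16). Each slice is a 1-Lipschitz function of the next value, so
$$\mathbb E^\pi|\langle\phi_h,\hat\nu_{hj}-\nu_{hj}'\rangle|\le0.015[\pi]+\mathbb E^\pi|V_{h+1}-V_{h+1}'|\le[\pi].$$
Finally, $\|\hat\nu_{hj}\|\le D^4$ by (13). Since $[\pi]\le2(\varepsilon/2+\pi(\Delta))$, all of (4) holds with accuracy $\varepsilon/2$.

**Step 5: Totals.** A phase makes at most $D^6$ measurements and runs at most $4DH\cdot mL^2$ estimation episodes. Each episode costs at most $4\varepsilon$. Since $K^2\le2+2D^{16}\varepsilon^2$, the regret of the phase is at most
$$Cd^2H\Xi L^8/\varepsilon+D^{86}.$$
Sum this over the phases with $\varepsilon\ge\varepsilon_0$. All remaining phases together cost at most $4\varepsilon_0n$. Taking $\varepsilon_0=dL^4\sqrt{H\Xi/n}$ gives the claimed bound in the absence of failures.

A union bound puts the probability of any failure below $D^{10}e^{-L}\le1/(nD^7)$. To keep the protocol defined afterwards, agents clip measured functions to $[-D^9,D^9]$, and the learner stops communicating if a center has norm above $D^4$. Neither rule has any effect before a failure.

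Every message then has length at most $D^6$. Failures therefore add at most $1$ to $R_n$ and at most $1/2$ to $\mathbb E\bar B(n)$. By Step 1, $\mathbb E\bar B(n)\le1+b/4+1/2\le b$. ∎

## Appendix D. Proof of the Lower Bound (Theorem 2)

**The instances.** Put
$$M=\lfloor(H/2)^{1/3}\rfloor\ge3,\qquad k=d-2M,\qquad b'=\min\{b,M^2\},\qquad\gamma^2=\frac{M^3}{192\,nb'}.$$
Then $k\ge3d/5$, and the condition on $n$ ensures $\gamma kM^3\le2^{-12}$.

The states are $\mathbb Z_{2M}$ and the actions are $\{\pm1\}^k$. The initial state is uniform on the even states. For $0\le u<M^2$ and $0\le l<M$, step $h=uM+l+1$ has one *active* state $x_h=u+2l \bmod 2M$. From $x_h$, action $a$ leads to $x_h\pm1$ with probability $(1\pm\gamma\langle a,\beta_h\rangle)/2$, where $\beta_h\in\{\pm1\}^k$ is unknown. All other states stay in place.

By parity, the state moves exactly once for each $u$. Rewards are zero in the first $M^3$ steps. Afterwards the state is frozen, and state $x$ earns $(1+\cos(\pi x/M))/2$ per step.

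Use the features $\phi_h(x,a)=2^{-1/2}\big(e_x,\ \mathbf 1\{x=x_h\}\,a/\sqrt k\big)$, with second block zero for $h>M^3$. Rewards and transitions are linear in these features, with $\|\theta_h\|^2\le4M$ and $\|\mu_hf\|^2\le(4M+2\gamma^2k^2)\|f\|_\infty^2$. So Assumption 1 holds.

**The cost of a wrong coordinate.** Call a step $h\le M^3$ *good* if $|\sin(\pi x_h/M)|\ge1/2$. The average of $\sin^2(\pi x/M)$ over either parity class is $1/2$, so at least $M^3/3$ steps are good.

If $\gamma$ were zero, the values of $x_h+1$ and $x_h-1$ after a good step would differ in absolute value by
$$(H-M^3)\cos^{M^2-u-1}(\pi/M)\,\sin(\pi/M)\,|\sin(\pi x_h/M)|\ge2^{-10}H/M .$$
Here we used $\cos^{M^2}(\pi/M)\ge2^{-9}$. By coupling with the unbiased walk, the bias changes each optimal value by at most $HM^2\gamma k\le2^{-12}H/M$.

Hence the true difference has a sign $\varsigma_h$ that does not depend on $\beta$. The optimal action at $x_h$ is $\varsigma_h\beta_h$, and each wrong coordinate adds at least $\vartheta=2^{-11}\gamma H/M$ to $\Delta_h$.

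Under any behavior, each state path has at least $(1-\gamma k)^{M^2}\ge1/2$ times its unbiased probability. So $s_h=x_h$ with probability at least $q=1/(2M)$.

**The information in a message.** Let $\mathbb P_\beta$ be the law of the learner's random seed and all messages. Let $\beta^{hi}$ be $\beta$ with coordinate $(h,i)$ flipped. Condition on the seed and on the messages before some episode. The likelihood ratio of that episode under $\beta^{hi}$ against $\beta$ is $1+U_{hi}$, where
$$U_{hi}=-\frac{2\gamma\beta_{hi}a_{hi}o_h}{1+o_h\gamma\langle a_h,\beta_h\rangle}$$
and $o_h\in\{-1,0,1\}$ is the move at step $h$. We have $|U_{hi}|\le4\gamma$.

The likelihood ratio of the message $w$ is $1+\mathbb E[U_{hi}\mid w]$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the divergences of the message, summed over $(h,i)$, are at most $\mathbb E\|\mathbb E[U\mid w]\|^2$.

The blocks $U_h$ are martingale differences of norm at most $4\gamma\sqrt k$. By Hoeffding's lemma, $\mathbb Ee^{\langle v,U\rangle}\le e^{8\gamma^2k\|v\|^2}$ for every $v$. Jensen's inequality on the event that $w$ is sent gives
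$$\mathbb P(w)\,e^{\langle v,\mathbb E[U\mid w]\rangle}\le e^{8\gamma^2k\|v\|^2}.$$
Optimizing over $v$ yields $\|\mathbb E[U\mid w]\|^2\le32\gamma^2k\ln(1/\mathbb P(w))$. The entropy of a prefix-free message is at most its expected length. Separately, $\|U\|^2\le16\gamma^2kM^2$, because there are $M^2$ moves. The chain rule over episodes now gives
$$\sum_{h,i}\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_{\beta^{hi}})\le32\gamma^2k\,nb'=kM^3/6.\tag{17}$$

**Assouad's argument.** Let $\mathcal G$ be the set of pairs $(h,i)$ with $h$ good. By (17), the average divergence over $\mathcal G$ is at most $1/2$. By Pinsker's and Jensen's inequalities, so is the average total variation distance.

Fix an episode and condition on the earlier transcript. The probabilities of the two events $\{s_h=x_h,\ a_{hi}=\pm1\}$ do not depend on $\beta_{hi}$, and they sum to at least $q$. So the probabilities of a wrong $i$th coordinate at $x_h$, under $\beta$ and under $\beta^{hi}$, sum to at least $q\,(1-\mathrm{TV}(\mathbb P_\beta,\mathbb P_{\beta^{hi}}))$.

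Averaging over uniform $\beta$, the regret is at least
$$\tfrac14\,n|\mathcal G|\,q\,\vartheta\ \ge\ c\,kH\sqrt{M^3n\cdot M^2/b'}\ \ge\ c\,d\sqrt{H^3n\,(1+H^{2/3}/b)} .$$
∎

## Appendix E. Proof of Theorem 3

**Upper bound.** Run QuSlice with rate parameter $2H$. The records of step $h$ depend only on that step, so its agent can send them, followed by a zero. Every measured function also depends on a single step, except the nonnegative sum in Dilute. For that sum, the learner picks a uniformly random step and measures $H$ times its term.

These episodes use at most $2H$ bits on average. Precede each one with $\lceil2H/b\rceil$ silent greedy episodes. The rate is then at most $b$, and the regret of each phase is multiplied by $O(1+H/b)$. Choosing $\varepsilon_0$ accordingly in Step 5 gives
$$R_n\le CL^4d\sqrt{H^3n(1+H/b)}+D^{91}.$$

**Lower bound.** We use the construction of [8]. Put $k=d-2$, $b'=\min\{b,H\}$ and $\gamma^2=H^2/(192nb')$. For $n\ge(dH)^C$ we have $\gamma k\le1/2$.

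The episode starts in state $0$, which earns nothing. Action $a\in\{\pm1\}^k$ causes a jump to state $1$ with probability $(1+\gamma\langle a,\beta_h\rangle)/(4H)$. State $1$ is absorbing and earns one per step. The features $\phi(0,a)=2^{-1/2}(1,0,a/\sqrt k)$ and $\phi(1,a)=(0,1,0)$ satisfy Assumption 1.

With probability at least $5/8$, no jump occurs in an episode. For $h\le H/2$, each wrong coordinate at state $0$ therefore costs at least $\vartheta=\gamma/8$.

Include all of the agents' coins in the learner's seed. Call a step *polled* if its code is not the empty word, so that it costs at least one bit. Given the seed and the earlier episodes, the actions and the set $I_t$ of polled steps along the path without a jump are determined. Thus $\mathbb EB_t\ge\mathbb E|I_t|/2$.

Partition the possible jump times into cells: each polled step, each gap preceding a polled step, and a final cell containing everything else, including no jump. The messages of the episode are determined by the cell containing the jump. We reveal this cell to the learner.

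Given no earlier jump, a nonfinal cell of length $l$ contains the jump with probability between $l/(16H)$ and $3/8$. Flipping $\beta_{hi}$ changes this conditional probability only for the cell containing $h$, and by at most $\gamma/(2H)$. The resulting divergence is at most $8\gamma^2/(Hl)$.

There are at most $2|I_t|$ nonfinal cells, and $|I_t|\le H$. Hence
$$\sum_{h,i}\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_{\beta^{hi}})\le\frac{16\gamma^2k}H\sum_t\mathbb E|I_t|\le\frac{32\gamma^2k\,nb'}H=\frac{kH}6 .$$
Apply Assouad's argument from Appendix D to the at least $kH/3$ pairs with $h\le H/2$, taking $q=1/2$. On some instance,
$$R_n\ge c\,nkH\gamma\ge c\,d\sqrt{H^3n(1+H/b)} .$$
∎
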